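\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\GNN}{\Gamma_{\mathrm{NN}}}
\newcommand{\Egen}[1]{\mathcal E_{\mathrm{gen},#1}}
\newcommand{\Eout}[1]{\mathcal E_{\mathrm{out},#1}}
\newcommand{\Ein}{\mathcal E_{\mathrm{in}}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Near-Minimax Error Bounds for Learning the Time-Stepping Operator of Evolutionary PDEs}
\author{Claude}
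\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noise-free samples a feedforward ReLU network needs to learn one step of an implicit scheme. For the implicit Euler step of a reaction--diffusion equation, with the state and the reaction as inputs, Chen, Krishnan and Yang bounded the squared maximum-norm error by $(d_1d_2)^{5/2}n^{-1/2}\log n$ plus a projection error. Here $n$ is the sample size and $d_1,d_2$ are the encoding dimensions. In space dimension $d\le3$ we replace this rate by $n^{-1}\log(2d_1)\log^3n$, uniformly in $d_2$ and in the number of solver iterations. The estimator is least squares over norm-constrained networks with a multilevel output encoder. The reaction need only be Lipschitz, and the equation may contain an unknown continuous diffusion coefficient. For this family we determine the minimax rates up to logarithms, projection errors included: $n^{-1}$ in $L^2$ and $n^{-\min\{1,4/d\}}$ in the maximum norm. We also obtain rates near $n^{-1}$ for Newton's solver, forced parabolic equations, viscous conservation laws, and repeated application of the learned step.
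\end{abstract}

\section{Introduction}

Stiff evolution equations are usually advanced by implicit schemes, which call a nonlinear solver at every step. Operator learning \cite{DeepONet,FNO} offers to replace the solver by a network trained on pairs of consecutive states. Each pair costs one solve, so it matters how many pairs are needed, and how this number changes when the grid is refined or the solver is run longer.

The model problem is $\partial_tu=\Delta u+f(u)$ on a domain in $\R^d$. An implicit Euler step of length $\tau$, computed by $m$ Picard iterations, is the map $(u,f)\mapsto u^{(m)}$ given by
\[
u^{(0)}=u,\qquad u^{(i+1)}=(1-\tau\Delta)^{-1}\bigl(u+\tau f(u^{(i)})\bigr).
\]
Chen, Krishnan and Yang \cite{CKY} decomposed this map into linear operations and functions of two variables, and applied the theory of \cite{CWY,Liu}. Suppose that $u$ and $f$ are encoded by $d_1$ and $d_2$ numbers. Their main result \cite[Theorem 3.7]{CKY} bounds the mean squared maximum-norm error of a least-squares network by
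\begin{equation}\label{eq:old}
C\bigl((d_1d_2)^{5/2}\,n^{-1/2}\log n+\mathcal E_{\rm proj}\bigr),
\end{equation}
where $\mathcal E_{\rm proj}$ is the encoding error and $C$ depends on $m$ and on the encoders. For a fixed reaction their rate is $d_1^3n^{-2/3}\log n$. For Newton's solver it is $d_1^5n^{-1/2}\log n$ times a factor of at least $9^m$. In each case, refining the grid to reduce $\mathcal E_{\rm proj}$ increases the statistical term polynomially.

The closest later result that we know is due to Taniguchi and Sonoda \cite{TS}. For Duhamel--Picard iterations they bound the squared $L^2$ error independently of the number of iterations. Their statistical term is $n^{-1/2}$ times an entropy integral of the class of candidate equations. Emulation of solvers also gives bounds on network size \cite{FTO,Schaeffer,Zhang}. A separate theory gives fast rates for holomorphic operators with structured inputs \cite{RWZ,BFN}. We assume neither holomorphy nor a particular input law.

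\medskip\noindent\textbf{Main Contributions:}
We measure a scheme by its stability constants instead of counting its operations. By the maximum principle, each value of a new iterate is a combination of earlier values whose weights have bounded $\ell^1$ norm, however fine the grid. We impose the same bound on the network and obtain the following.
\begin{itemize}
\item For $d\le3$, Theorem \ref{thm:main} replaces \eqref{eq:old} by
\[
C\bigl(n^{-1}\log(2d_1)\log^3n+\mathcal E_{\rm proj}\bigr),
\]
in the same norm and under the same step-size condition. The constant does not depend on $m$ or on any encoding dimension. In $L^2$ the bound holds for every $d$. The Laplacian may be replaced by $a(x)\Delta$ with $a$ unknown and merely continuous.
\item Theorem \ref{thm:minimax} gives lower bounds for all estimators that match our upper bounds up to logarithms. In the maximum norm the optimal exponent changes at $d=4$.
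\item For Newton's solver the same bounds hold uniformly in $m$, and the reaction need not be decreasing. We also improve the $L^2$ and maximum-norm rates for the other schemes of \cite{CKY}.
\end{itemize}
We keep the least-squares objective of \cite{CKY}, but our networks are larger and are constrained. Without some constraint, minimizers can have an error that grows linearly in $d_1$ (Remark \ref{rem:constraint}). The maximum-norm bound above uses a multilevel output encoder. With the nodal output encoder of \cite{CKY} we lose one factor of the output dimension.

The statistical tools are adapted from earlier work. Control of networks by weight norms goes back to \cite{Bartlett}; see also \cite{GRS}. Our function norm is a variant of the deep variation norms in \cite{EW,NN}, and \cite{YS} studies path-norm constraints for encoder--decoder operators. We use a chain rule in the spirit of \cite{Maurer,CR}, Maurey's sampling argument \cite{Pisier}, and the fast-rate theorem of \cite{SST}. The output encoder is the hierarchical basis of \cite{Yserentant}. Multiscale estimation of linear operators is studied in \cite{CSA}.

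\medskip\noindent\textbf{Organization:}
Section \ref{sec:form} describes the estimator and proves a general error bound. Section \ref{sec:rd} contains the main results. Sections \ref{sec:forcing} and \ref{sec:cons} treat forcing terms and conservation laws, Section \ref{sec:global} treats repeated steps, and Section \ref{sec:end} lists what remains open.

\section{Problem Formulation}\label{sec:form}

Throughout, $D\subset\R^d$ is a smooth bounded domain and $n\ge3$. The norm $\|\cdot\|_2$ on functions refers to normalized Lebesgue measure on $D$. Operator norms are taken on $C(\bar D)$. Unless stated otherwise, $C$ is an absolute constant and $C_D$ depends only on $D$.

\subsection{Problem}

The input is $z=u$ in the \emph{single-input} case, where the nonlinearity $f$ is fixed but unknown. It is $z=(u,f)$ in the \emph{multi-input} case. The target is a continuous map $\Phi:\Omega\to C(\bar D)$ on a set $\Omega$ of inputs. We observe $(z_i,\Phi(z_i))$, $i\le n$, with $z_i$ drawn independently from a law $\gamma$ on $\Omega$.

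Let $E$ be the input encoder, and let $E_\Y,D_\Y$ be the output encoder and decoder, of dimension $d_\Y$. Given radii $B_j>0$ and the class $\NN(k,p)$ defined below, the trained network $\GNN$ is any measurable choice of a minimizer of
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n\bigl|\Gamma(Ez_i)-E_\Y\Phi(z_i)\bigr|^2,
\qquad \Gamma_j\in B_j\,\NN(k,p),\quad 1\le j\le d_\Y,
\end{equation}
where $|\cdot|$ is the Euclidean norm. For $r\in\{2,\infty\}$ put
\[
\Egen r=\Ex\|D_\Y\GNN(Ez)-\Phi(z)\|_r^2,\qquad
\Eout r=\Ex\|D_\Y E_\Y\Phi(z)-\Phi(z)\|_r^2 .
\]
The expectation is over the sample and an independent $z\sim\gamma$.

\subsection{Assumptions}

\begin{assumption}[Inputs]\label{as:in}
The set $\Omega$ is compact in $C(\bar D)$, or in $C(\bar D)\times C(\R)$ with locally uniform convergence in the second factor. There are known $R,L>0$ and $F\ge0$ such that always $\|u\|_\infty\le R$, $|f(0)|\le F$ and $\Lip f\le L$.
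\end{assumption}

\begin{assumption}[Input encoders]\label{as:enc}
The state has a \emph{grid encoder}: $E_1u=(u(x_j))_{j\le d_1}$, with reconstruction $\Pi_1u=\sum_ju(x_j)\phi_j$, where $\phi_j\in C(\bar D)$ and $\sum_j|\phi_j|\le1$. In the multi-input case, $E_2f\in\R^{d_2}$ is any measurable code, with reconstruction $\Pi_2f=\sum_i(E_2f)_iT_i$ for fixed $T_i\in C(\R)$.
\end{assumption}

We now define the networks. Fix $\rho\in(1,2]$ and put $\eta=\rho-1$. Fix also a finite set $\Sigma\subset(0,\infty)$ of scales, which is empty in the single-input case. Let $\G$ be the set of $1$-Lipschitz maps of $[-1,1]$ into itself, and let $\chi$ denote clipping to $[-1,1]$. An \emph{activation} is either a piecewise linear element of $\G$ with knots $j/n$ and trainable nodal values, or one of the fixed maps
\[
\tilde\sigma_S(s)=\chi\Bigl(\min_{|j|\le n}\Bigl\{\frac{(\Pi_2f)(Sj/n)}{F+LS}+|s-j/n|\Bigr\}\Bigr),\qquad S\in\Sigma .
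\]
Put $\mathrm x=\chi(E_1u/R)$ and let $y^0$ be the empty vector. The class $\NN(k,p)$ consists of the functions
\begin{equation}\label{eq:net}
h=\mathbf w\cdot(\mathrm x,y^k),\qquad
y^l_i=\rho^{-1}\sigma^l_i\bigl(\mathbf w^l_i\cdot(\mathrm x,y^{l-1})\bigr)\quad(1\le l\le k,\ 1\le i\le p),
\end{equation}
where the $\sigma_i^l$ are activations and every weight vector has $\ell^1$ norm at most $1$. Thus $|h|\le1$. The class increases with $k$ and $p$, and its parameter set is compact.

The values $(\Pi_2f)(Sj/n)$ are linear in $E_2f$, and a binary tree of ReLU units computes a minimum. Hence $h$ is a feedforward ReLU network in $Ez$, of depth $O(k\log n)$ and width $O(np+d_1+d_2)$. We also regard $h$ as a function of $z$.

The map $\tilde\sigma_S$ is the encoded form of $\sigma_S(s)=f(Ss)/(F+LS)$. For each $z$, both belong to $\G$. Define
\[
\delta(z)=\frac{\|u-\Pi_1u\|_\infty}{R}+\max_{S\in\Sigma}\frac{\|f-\Pi_2f\|_{C[-S,S]}}{F+LS},\qquad \Ein=\Ex\,\delta(z)^2,
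\]
where an empty maximum is zero. For $\sigma\in\G$, the number $\min_j\{\sigma(j/n)+|s-j/n|\}$ lies in $[\sigma(s),\sigma(s)+1/n]$. Therefore
\begin{equation}\label{eq:gate}
\|\tilde\sigma_S-\sigma_S\|_\infty\le\delta(z)+1/n .
\end{equation}
Likewise, any fixed $\sigma\in\G$ is within $1/n$ of its piecewise linear interpolant, which is an activation.

The following norm takes the place of the low-complexity structure in \cite{CKY}.

\begin{definition}[Stability norm]\label{def:norm}
Let $\U$ be the smallest closed, convex, symmetric subset of the unit ball of $C(\Omega)$ with these properties:
\begin{enumerate}
\item[(i)] it contains $z\mapsto u(x)/R$ for every $x\in\bar D$;
\item[(ii)] if it contains $h$, it contains $\rho^{-1}\sigma(h)$ for all $\sigma\in\G$ and $\rho^{-1}\sigma_S(h)$ for all $S\in\Sigma$.
\end{enumerate}
Put $|h|_\rho=\inf\{B>0:h\in B\U\}$. A \emph{field} is a continuous map $w:\Omega\to C(\bar D)$. For a field we write
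\[
[w]=\sup_{x\in\bar D}|w(\cdot)(x)|_\rho,\qquad \|w\|_{\sup}=\sup_{z\in\Omega}\|w(z)\|_\infty .
\]
\end{definition}

It follows from the definition that $[\cdot]$ is homogeneous, subadditive, and lower semicontinuous under uniform convergence. Also $\|w\|_{\sup}\le[w]$ and $[u]\le R$.

\begin{lemma}\label{lem:calc}
Let $v,w$ be fields of finite stability norm.
\begin{enumerate}
\item[(a)] If $\ell\in C(\bar D)^*$, then $|\ell(w)|_\rho\le\|\ell\|[w]$. Hence $[Pw]\le\|P\|[w]$ for every bounded linear operator $P$ on $C(\bar D)$.
\item[(b)] If $\varphi:\R\to\R$ is a fixed Lipschitz function, then $[\varphi(w)]\le\rho(|\varphi(0)|+\Lip(\varphi)[w])$.
\item[(c)] If $[w]\le S$, with $S\in\Sigma$ in the multi-input case, then $[f(w)]\le\rho(F+LS)$.
\item[(d)] $[vw]\le\rho^2\|v\|_{\sup}[w]+10\eta^{-1}\|w\|_{\sup}[v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functional $\ell$ is a signed measure. The compact set $w(\Omega)$ is equicontinuous, so the sums $\sum_c\ell(Q_c)w(z)(\xi_c)$ over fine partitions $\{Q_c\}$, with $\xi_c\in Q_c$, converge to $\ell(w(z))$ uniformly in $z$. Each sum has norm at most $\|\ell\|[w]$.

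(b) For $B>[w]$ and $\varphi\ne0$, the map $s\mapsto\varphi(Bs)/(|\varphi(0)|+B\Lip\varphi)$ belongs to $\G$. Apply property (ii).

(c) Use (b) in the single-input case and property (ii) in the multi-input case.

(d) By homogeneity assume $\|v\|_{\sup}=\|w\|_{\sup}=1$. Part (b), applied to a truncated square, gives $[g^2]\le2\rho\|g\|_{\sup}[g]$ for any field $g$. The identity $2\theta vw=(v+\theta w)^2-v^2-\theta^2w^2$ then yields
\[
[vw]\le\rho(1+2\theta)[w]+\rho\,\frac{2+\theta}{\theta}\,[v].
\]
Take $\theta=\eta/2$.
\end{proof}

\subsection{Generalization Error}

Set
\begin{equation}\label{eq:eps}
\kappa^2=\log(2d_1)+\frac{\log(2+|\Sigma|)}{\eta^3},\qquad
\varepsilon_n=\frac{\kappa^2\log^3n}{n}+\frac{\Ein}{\eta^2},\qquad
k_n=\Bigl\lceil\frac{\log n}{2\log\rho}\Bigr\rceil .
\end{equation}
We call the size $(k,p)$ \emph{adequate} for $h\in\U$ if
\[
\operatorname{dist}_{L^2(\gamma)}\bigl(h,\NN(k,p)\bigr)\le7\eta^{-1}\bigl(n^{-1/2}+\Ein^{1/2}\bigr).
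\]

\begin{lemma}\label{lem:approx}
If $k\ge k_n$ and $p\ge n^{k_n}$, then $(k,p)$ is adequate for every $h\in\U$.
\end{lemma}

\begin{proof}
Call the functions in (i) and (ii) of Definition \ref{def:norm}, with $h$ ranging over $\U$, generators. Their closed convex symmetric hull lies in $\U$ and satisfies (i) and (ii), so it equals $\U$. Given a finite convex combination of signed generators, draw $n$ of them independently according to the coefficients. The expected squared $L^2(\gamma)$ error of their average is at most $1/n$. Thus every $h\in\U$ has distance at most $n^{-1/2}$ from the set of averages of $n$ signed generators.

Let $t_k=\sup_{h\in\U}\operatorname{dist}(h,\NN(k,n^k))$, so that $t_0\le1$. In such an average, replace $u(x)/R$ by $(\Pi_1u)(x)/R$. In each generator of type (ii), replace the inner function by an approximant from $\NN(k,n^k)$, and replace the outer map by its interpolant or by $\tilde\sigma_S$. Running the inner networks in parallel gives an element of $\NN(k+1,n^{k+1})$. By \eqref{eq:gate},
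\[
t_{k+1}\le\rho^{-1}t_k+2n^{-1/2}+\Ein^{1/2}.
\]
The claim follows from $\rho^{-k_n}\le n^{-1/2}$ and $\sum_{l\ge0}\rho^{-l}\le2/\eta$.
\end{proof}

For $V\subset[-1,1]^n$ let $G(V)=n^{-1/2}\Ex\sup_{v\in V}\xi\cdot v$, where $\xi$ is a standard Gaussian vector. The next auxiliary estimate uses Gaussian concentration and the Sudakov--Fernique inequality \cite{Vershynin}. The latter says that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.

\begin{lemma}\label{lem:gauss}
Fix $z_1,\dots,z_n\in\Omega$ and let $V_k=\{(h(z_i))_{i\le n}:h\in\bigcup_p\NN(k,p)\}$. Then $G(V_k)\le C\kappa$ for all $k$.
\end{lemma}

\begin{proof}
We first show that, with $\G$ acting coordinatewise,
\begin{equation}\label{eq:chain}
G(\G(V))\le\sqrt\rho\,G(V)+C\eta^{-1/2}.
\end{equation}
For $j\ge0$, the set $\G$ has a uniform $2^{-j}$-net of cardinality at most $e^{C2^j}$ \cite{KT}. Let $\pi_j\sigma$ be a nearest net point. With independent standard Gaussians $\zeta$, independent of $\xi$, put $Y_\sigma=\sum_{j\ge0}2^{2-j}\zeta_{j,\pi_j\sigma}$. Then
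\[
\Ex\sup_\sigma Y_\sigma\le C\sum_j2^{-j}2^{j/2}\le C .
\]
If $\sigma\ne\sigma'$, choose $j\ge1$ with $2^{1-j}<\|\sigma-\sigma'\|_\infty\le2^{2-j}$. Then $\pi_j\sigma\ne\pi_j\sigma'$, so $\Ex(Y_\sigma-Y_{\sigma'})^2\ge\|\sigma-\sigma'\|_\infty^2$. Moreover,
\[
|\sigma(s)-\sigma'(s')|^2\le\rho|s-s'|^2+(\rho/\eta)\|\sigma-\sigma'\|_\infty^2 .
\]
The increments of $n^{-1/2}\xi\cdot\sigma(v)$ are therefore dominated by those of $\sqrt{\rho/n}\,\xi\cdot v+\sqrt{\rho/\eta}\,Y_\sigma$. This proves \eqref{eq:chain}.

By \eqref{eq:net}, $V_{k+1}$ lies in the convex hull of the $2+2|\Sigma|$ sets
\[
V_0,\qquad \rho^{-1}\G(V_k),\qquad \pm\rho^{-1}\tilde\sigma_S(V_k)\quad(S\in\Sigma).
\]
We have $G(V_0)\le\sqrt{2\log(2d_1)}$. The map $\tilde\sigma_S$ acts on coordinate $i$ by a $1$-Lipschitz function determined by $z_i$, so $G(\pm\tilde\sigma_S(V_k))\le G(V_k)$. Each supremum is a $1$-Lipschitz function of $\xi$. By concentration, taking the union adds at most $\beta=\sqrt{2\log(2+2|\Sigma|)}$. Hence
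\[
G(V_{k+1})\le\max\bigl\{G(V_0),\ \rho^{-1/2}G(V_k)+C\eta^{-1/2}\bigr\}+\beta .
\]
Since $1-\rho^{-1/2}\ge\eta/4$, induction gives $G(V_k)\le G(V_0)+\beta+4\eta^{-1}(C\eta^{-1/2}+\beta)$.
\end{proof}

We use the following consequence of \cite[Theorem 1]{SST} for the squared loss. Let the target and all members of a class $\mathcal H$ take values in $[-1,1]$. Let $\mathcal L$ and $\widehat{\mathcal L}$ be the population and empirical risks. Put $\mathfrak R_n=\sup_{z_1,\dots,z_n}\Ex\sup_{h\in\mathcal H}|\frac1n\sum_i\pm h(z_i)|$, with independent uniform signs. For $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sst}
\mathcal L(h)\le2\widehat{\mathcal L}(h)+C\bigl((\mathfrak R_n^2+n^{-1})\log^3n+t/n\bigr)\qquad\text{for all }h\in\mathcal H .
\end{equation}

\begin{proposition}\label{prop:scalar}
Let $(k,p)$ be adequate for $h^*\in\U$, and let $\hat h$ be a least-squares fit to $h^*$ in $\NN(k,p)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
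\[
\|\hat h-h^*\|_{L^2(\gamma)}^2\le C(\varepsilon_n+t/n).
\]
In particular, $\Ex\|\hat h-h^*\|^2_{L^2(\gamma)}\le C\varepsilon_n$.
\end{proposition}

\begin{proof}
The class is symmetric, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. So $\mathfrak R_n\le C\kappa/\sqrt n$ by Lemma \ref{lem:gauss}. By adequacy there is a fixed network $h_0$ with $\mathcal L(h_0)\le C\varepsilon_n$. Bernstein's inequality gives
\[
\widehat{\mathcal L}(\hat h)\le\widehat{\mathcal L}(h_0)\le2\mathcal L(h_0)+Ct/n
\]
with probability at least $1-e^{-t}$. Combine this with \eqref{eq:sst}, and integrate the tail for the last claim.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:in} and \ref{as:enc} hold, and let $[\Phi]\le B$. Use a grid encoder with nodes $x'_j$ for the output, and take $B_j=B$. If $(k,p)$ is adequate for all the functions $\Phi(\cdot)(x'_j)/B$, then
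\[
\Egen2\le CB^2\varepsilon_n+2\Eout2,\qquad
\Egen\infty\le Cd_\Y B^2\varepsilon_n+2\Eout\infty .
\]
\end{theorem}

\begin{proof}
Problem \eqref{eq:erm} separates over the output coordinates. By Proposition \ref{prop:scalar}, the error $c_j$ in coordinate $j$ satisfies $\Ex c_j^2\le CB^2\varepsilon_n$. The decoding functions satisfy $\sum_j|\phi'_j|\le1$, so
\[
\Bigl|\sum_jc_j\phi'_j(x)\Bigr|^2\le\sum_jc_j^2|\phi'_j(x)|\le\sum_jc_j^2 .
\]
Use the middle expression for $L^2$ and the last one for the maximum norm. Then add the output projection error.
\end{proof}

\begin{remark}\label{rem:holder}
If the functions $u/R$ have $\alpha$-H\"older seminorm at most $H$, Dudley's inequality bounds $G(V_0)$ in terms of $D,\alpha,H$. The term $\log(2d_1)$ can then be replaced by a constant in Sections \ref{sec:form}--\ref{sec:cons}.
\end{remark}

\section{Reaction-Diffusion Equations}\label{sec:rd}

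Consider
\begin{equation}\label{eq:rd}
\partial_tu=a(x)\Delta u+f(u)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
where $a\in C(\bar D)$ is unknown and $1\le a\le2$. The equation in \cite{CKY} has $a\equiv1$. Write $K=(1-\tau a\Delta)^{-1}$ for the Dirichlet resolvent.

\begin{lemma}\label{lem:res}
For $c>0$, the operator $(c-\tau a\Delta)^{-1}$ has norm at most $1/c$. Moreover,
\[
\|Kg\|_{W^{2,r}(D)}\le C_D\,r\,\tau^{-1}\|g\|_\infty\qquad(2\le r<\infty).
\]
In particular, $\Lip(Kg)\le C_D\tau^{-1}\|g\|_\infty$.
\end{lemma}

\begin{proof}
The equation $-\tau\Delta v+(c/a)v=g/a$ has a unique solution in $H^1_0(D)$. Testing with $(\pm v-\|g\|_\infty/c)_+$ gives $\|v\|_\infty\le\|g\|_\infty/c$. Hence $\|\Delta v\|_\infty\le2\|g\|_\infty/\tau$, and $v\in W^{2,r}$ for all finite $r$ \cite[Theorem 9.15]{GT}. For zero boundary values and $r\ge2$, the Calder\'on--Zygmund estimate holds in the form $\|v\|_{W^{2,r}}\le C_Dr\|\Delta v\|_{L^r}$ \cite{Yudovich}. The last claim is the Sobolev embedding with $r=d+1$.
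\end{proof}

\subsection{Encoding the Output}

The factor $d_\Y$ in Theorem \ref{thm:general} comes from adding the errors at all nodes. We now use the smoothing of $K$ to reduce it.

Fix a cube $Q\supset\bar D$ and a linear extension $v\mapsto\bar v$ from $\bar D$ to $Q$. The usual construction by reflection is bounded in the maximum norm and in $W^{2,r}$, uniformly in $r$ \cite[Chapter 5]{AF}. Let $X_j$ be the uniform grid in $Q$ with $(2^j+1)^d$ nodes. Let $I_j$ be multilinear interpolation on $X_j$, with hat functions $\psi_{j,x}$, and put $I_{-1}=0$ and $X_{-1}=\emptyset$. The \emph{multilevel encoder} of order $J$ and its decoder are
\[
\ell_{j,x}(v)=(\bar v-I_{j-1}\bar v)(x),\qquad
D_\Y c=\sum_{j=0}^J\ \sum_{x\in X_j\setminus X_{j-1}}c_{j,x}\psi_{j,x}\big|_{\bar D}.
\]
Thus $d_\Y=(2^J+1)^d$ and $D_\Y E_\Y v=(I_J\bar v)|_{\bar D}$.

\begin{lemma}\label{lem:levels}
Let $b_j=C_D\min\{1,(j+1)4^{-j}/\tau\}$, with $C_D$ large enough. Then $\|\ell_{j,x}\circ K\|\le b_j$ and $\|K-D_\Y E_\Y K\|\le b_J$.
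\end{lemma}

\begin{proof}
On a cube of side $s$, the maximum interpolation error of $v$ is at most $C_ds^{2-d/r}\|\nabla^2v\|_{L^r}$ for every $r\ge d+1$. For $r=d+1$ this is the Bramble--Hilbert lemma, and larger $r$ follow from H\"older's inequality. On level $j$ take $r=d+1+j$, so that $s^{-d/r}\le C_D$. For $v=Kg$, Lemma \ref{lem:res} gives
\[
\|\bar v-I_j\bar v\|_\infty\le C_D(j+1)4^{-j}\tau^{-1}\|g\|_\infty .
\]
The same lemma gives $\|\bar v\|_\infty\le C_D\min\{1,\tau^{-1}\}\|g\|_\infty$. Since $\|I_j\|\le1$, both claims follow.
\end{proof}

Put $A_J=\bigl(\sum_{j=0}^J(2^j+1)^{d/2}b_j\bigr)^2$. Summation gives $A_J\le C_Dd_\Y$ and
\begin{equation}\label{eq:AJ}
A_J\le\frac{C_D}{\tau^2}\times
\begin{cases}
1,&d\le3,\\
(J+1)^4,&d=4,\\
(J+1)^22^{(d-4)J},&d\ge5 .
\end{cases}
\end{equation}

\begin{proposition}\label{prop:sup}
Let Assumptions \ref{as:in} and \ref{as:enc} hold, and let $\Phi=Kg$ for a field $g$ with $[g]\le B$. Suppose that $(k,p)$ is adequate for $\ell(g)/B$ whenever $\|\ell\|\le1$. With the multilevel encoder and radii $B_{j,x}=Bb_j$,
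\[
\Egen\infty\le CA_JB^2\varepsilon_n+2\Eout\infty,\qquad \Eout\infty\le B^2b_J^2 .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:levels}, $\ell_{j,x}(\Phi)/(Bb_j)$ has the form $\ell(g)/B$ with $\|\ell\|\le1$. It lies in $\U$ by Lemma \ref{lem:calc}(a). By Proposition \ref{prop:scalar}, the coordinate errors satisfy $\Ex c_{j,x}^2\le CB^2b_j^2\varepsilon_n$. The hat functions on one level are nonnegative with sum at most one, so
\[
\|D_\Y c\|_\infty\le\sum_j\max_x|c_{j,x}|\le\sum_j\Bigl(\sum_xc_{j,x}^2\Bigr)^{1/2}.
\]
Minkowski's inequality gives $\Ex\|D_\Y c\|_\infty^2\le CA_JB^2\varepsilon_n$. Lemma \ref{lem:levels} bounds the projection error.
\end{proof}

\subsection{Generalization Error}

\subsubsection{Implicit Euler with Picard's method}

For $m\ge1$ define $\Phi_{\rm P}(z)=u^{(m)}$ by
\begin{equation}\label{eq:picard}
u^{(0)}=u,\qquad g_i=u+\tau f(u^{(i)}),\qquad u^{(i+1)}=Kg_i .
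\end{equation}
As in \cite{CKY}, assume $q=\tau L<1$. Choose $\rho\in(1,2]$ with $\rho q<1$, and put
\begin{equation}\label{eq:S}
S=\frac{R+\rho\tau F}{1-\rho q},\qquad\text{so that}\quad S=R+\rho\tau(F+LS).
\end{equation}
In the multi-input case take $\Sigma=\{S\}$.

\begin{proposition}\label{prop:picard}
For all $i\ge0$, $[u^{(i)}]\le S$ and $[g_i]\le S$.
\end{proposition}

\begin{proof}
We have $[u^{(0)}]\le R\le S$. If $[u^{(i)}]\le S$, then $[g_i]\le R+\tau\rho(F+LS)=S$ by Lemma \ref{lem:calc}(c). Since $\|K\|\le1$, Lemma \ref{lem:calc}(a) gives $[u^{(i+1)}]\le S$.
\end{proof}

For this scheme, polynomial width is enough. Let $\Lambda\in[1,\infty]$ bound $\Lip(\Pi_1u/R)$ for all inputs, and also $\Lip(Kg)$ for $\|g\|_\infty\le1$. For hat functions on a quasi-uniform grid, one can take $\Lambda=O(d_1^{1/d}+\tau^{-1})$.

\begin{proposition}\label{prop:width}
If $k\ge k_n$ and $p\ge C_D(\Lambda\sqrt n)^d$, then $(k,p)$ is adequate for $\ell(g_{m-1})/S$ whenever $\|\ell\|\le1$.
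\end{proposition}

\begin{proof}
Partition $\bar D$ into at most $p$ Borel sets $Q_c$ of diameter at most $1/(\Lambda\sqrt n)$, and pick $\xi_c\in Q_c$. Put $v_i=u^{(i)}/S$. Its oscillation on each $Q_c$ is at most $2\delta+n^{-1/2}$. For $i=0$ this follows by comparing $u$ with $\Pi_1u$, and for $i\ge1$ it follows from $v_i=K(g_{i-1}/S)$. With $\beta=R/S$, equation \eqref{eq:S} gives
\[
g_i/S=\beta\,u/R+(1-\beta)\rho^{-1}\sigma_S(v_i).
\]

Suppose that the pre-activations $\tilde v_c$ of a layer approximate $v_i(\xi_c)$ within $t=t(z)$. For any measure $\mu$ of total variation at most one, consider
\[
\beta\,\mu(\Pi_1u/R)+(1-\beta)\sum_c\mu(Q_c)\,\rho^{-1}\tilde\sigma_S(\tilde v_c).
\]
In the single-input case, $\tilde\sigma_S$ here denotes the interpolant of $\sigma_S$. The weights in this expression are admissible in \eqref{eq:net}. By \eqref{eq:gate} and the oscillation bound, it approximates $\mu(g_i)/S$ within
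\[
\rho^{-1}t+3\delta+2n^{-1/2}.
\]
The choices $\mu(g)=(Kg)(\xi_{c'})$ give the pre-activations of the next layer. When $i=m-1$, the choice $\mu=\ell$ gives the output.

If $m\le k_n$, start at $i=0$ with $\tilde v_c=(\Pi_1u)(\xi_c)/S$ and $t=\delta$. Otherwise start at $i=m-k_n$ with $\tilde v_c=0$ and $t=1$. In both cases we use at most $k_n$ layers. The final error at $z$ is at most
\[
\max\{\delta,n^{-1/2}\}+2\eta^{-1}(3\delta+2n^{-1/2})\le7\eta^{-1}(\delta+n^{-1/2}).\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions \ref{as:in} and \ref{as:enc} hold, in either input case, and let $q=\tau L<1$. Take $\rho=2/(1+q)$, $S$ as in \eqref{eq:S}, and
\[
k\ge k_n,\qquad p\ge\min\{n^{k_n},\,C_D(\Lambda\sqrt n)^d\}.
\]
For all $a$, $m$ and $\gamma$, every minimizer of \eqref{eq:erm} with target $\Phi_{\rm P}$ satisfies the following bounds.
\begin{enumerate}
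\item[(i)] With a grid output encoder and radii $S$,
\[
\Egen2\le CS^2\varepsilon_n+2\Eout2,\qquad \Egen\infty\le Cd_\Y S^2\varepsilon_n+2\Eout\infty .
\]
\item[(ii)] With the multilevel output encoder and radii $Sb_j$,
\[
\Egen\infty\le CA_JS^2\varepsilon_n+2\Eout\infty,\qquad\Eout\infty\le S^2b_J^2 .
\]
\end{enumerate}
In particular, for $d\le3$ the estimator in (ii) satisfies
\[
\Egen\infty\le\frac{C_D(R+\tau F)^2}{\tau^2(1-q)^5}\Bigl(\frac{\log(2d_1)\log^3n}{n}+\Ein\Bigr)+2\Eout\infty .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:picard}, $\Phi_{\rm P}=Kg_{m-1}$ with $[g_{m-1}]\le S$. Lemma \ref{lem:approx} or Proposition \ref{prop:width} shows that the size is adequate for all $\ell(g_{m-1})/S$ with $\|\ell\|\le1$. These include the point values of $\Phi_{\rm P}/S$. Theorem \ref{thm:general} gives (i), and Proposition \ref{prop:sup} gives (ii). The last bound follows from \eqref{eq:eps}, \eqref{eq:AJ} and $\eta=1-\rho q=(1-q)/(1+q)$.
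\end{proof}

\subsubsection{Implicit Euler with Newton's method}

As in \cite{CKY}, we treat Newton's method in the single-input case. Define $\Phi_{\rm N}(u)=u^{(m)}$ by $u^{(0)}=u$ and
\begin{equation}\label{eq:newton}
u^{(i+1)}=K\bigl(u+\tau f(u^{(i)})+\tau f'(u^{(i)})(u^{(i+1)}-u^{(i)})\bigr).
\end{equation}

\begin{assumption}\label{as:newton}
We have $f\in C^1(\R)$, $\Lip f'\le L'$ and $-L\le f'\le\mu$, where $0\le\mu\le L$ and $\tau\mu<1$. The solution $u^*$ of $u^*=K(u+\tau f(u^*))$ satisfies
\[
\frac{\tau L'}{2(1-\tau\mu)}\|u^*-u\|_{\sup}\le\vartheta<1 .
\]
\end{assumption}

Existence and uniqueness of $u^*$ are shown in the proof below. The hypotheses in \cite{CKY} are the case $\mu=0$, $\vartheta=(\sqrt2-1)/2$. In this subsection we put
\[
q=\frac{\tau(L+\mu)}{1+\tau L}<1,\qquad \rho^2=\frac2{1+q},
\]
so that $\rho^2q<1$.

\begin{proposition}\label{prop:newton}
Under Assumptions \ref{as:in} and \ref{as:newton} there is a constant $B_{\rm N}$, depending only on $R,F,L,L',\mu,\tau,\vartheta$, such that for every $m\ge1$ we have $\Phi_{\rm N}=Kg$ with $[g]\le B_{\rm N}$.
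\end{proposition}

\begin{proof}
In this proof $C$ depends on the listed parameters. The operator $\widetilde K=(1+\tau L-\tau a\Delta)^{-1}$ has norm at most $1/(1+\tau L)$, and $s\mapsto f(s)+Ls$ is $(L+\mu)$-Lipschitz. Hence
\[
v\mapsto\widetilde K\bigl(u+\tau(f(v)+Lv)\bigr)
\]
is a contraction with factor $q$, and its fixed point is $u^*$. Iterating from zero converges uniformly on $\Omega$. Lemma \ref{lem:calc}(a,b) and lower semicontinuity give $[u^*]\le(R+\rho\tau F)/(1-\rho q)$.

Put $e_i=u^{(i)}-u^*$ and $t_i=\|e_i\|_{\sup}$, so that $t_0\le[e_0]\le C$. Suppose inductively that $[e_i]<\infty$ and $t_i\le\vartheta^it_0$. After subtracting the equation for $u^*$, equation \eqref{eq:newton} becomes
\begin{equation}\label{eq:err}
e_{i+1}=\tau\widetilde K(e_ir_i+c_ie_{i+1}),
\end{equation}
where
\[
c_i=L+f'(u^*+e_i),\qquad r_i=\int_0^1\bigl(f'(u^*+se_i)-f'(u^*+e_i)\bigr)\,ds .
\]
We have $0\le c_i\le L+\mu$ and $\|r_i\|_{\sup}\le L't_i/2$. Lemma \ref{lem:calc}(b), with Riemann sums for the integral, gives $[c_i]+[r_i]\le C(1+[e_i])$. Lemma \ref{lem:calc}(d) then gives $[e_ir_i]\le Ct_i(1+[e_i])$.

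The iteration $v_0=0$, $v_{l+1}=\tau\widetilde K(e_ir_i+c_iv_l)$ contracts with factor $q$. It converges uniformly to the unique solution $e_{i+1}$ of \eqref{eq:err}. Since $(1+\tau L)(1-q)=1-\tau\mu$,
\[
\|v_l\|_{\sup}\le\frac{\tau L't_i^2}{2(1-\tau\mu)}\le\vartheta t_i .
\]
In particular $t_{i+1}\le\vartheta t_i$. Applying Lemma \ref{lem:calc}(d) to the product $c_iv_l$ gives
\[
[v_{l+1}]\le\rho^2q\,[v_l]+Ct_i(1+[e_i]).
\]
As $\rho^2q<1$, we conclude that $[e_{i+1}]\le C\vartheta^i(1+[e_i])$. This completes the induction, and it shows that
\[
1+[e_i]\le(1+[e_0])\prod_{j\ge0}(1+C\vartheta^j)\qquad\text{for all }i .
\]
The product converges, so $\sup_i[u^{(i)}]\le C$. Take for $g$ the argument of $K$ in \eqref{eq:newton} with $i=m-1$. Lemma \ref{lem:calc}(b,d) bounds $[g]$.
\end{proof}

\begin{theorem}\label{thm:newton}
Let Assumptions \ref{as:in}, \ref{as:enc} and \ref{as:newton} hold, and let $k\ge k_n$ and $p\ge n^{k_n}$. For every $m\ge1$, statements (i) and (ii) of Theorem \ref{thm:main} hold for $\Phi_{\rm N}$, with $B_{\rm N}$ in place of $S$.
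\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:newton} and Lemma \ref{lem:approx} with Theorem \ref{thm:general} and Proposition \ref{prop:sup}.
\end{proof}

\subsection{Optimality}

Fix $R,F,L,\tau$ with $\tau L<1$, an integer $m\ge1$, an exponent $\alpha\in(0,1]$, and one of the two input cases. Let $\mathcal P_n$ be the family of all learning problems for $\Phi_{\rm P}$ that satisfy Assumption \ref{as:in} and whose states have $\alpha$-H\"older seminorm at most $nR$. Thus $a$ and $\gamma$ vary, and so does $f$ in the single-input case. The H\"older condition ensures that a grid of size polynomial in $n$ resolves the inputs. Define
\[
\mathcal M_r(n)=\inf_{\widehat\Phi}\ \sup_{\mathcal P_n}\ \Ex\|\widehat\Phi(z)-\Phi_{\rm P}(z)\|_r^2 .
\]
The infimum runs over all estimators, including randomized ones and those that see the functions without encoding.

\begin{theorem}\label{thm:minimax}
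There are $c_*,C_*>0$, independent of $n$ and $m$, such that
\begin{align*}
c_*\,n^{-1}&\le\mathcal M_2(n)\le C_*\,n^{-1}\log^4n,\\
c_*\,n^{-\min\{1,4/d\}}&\le\mathcal M_\infty(n)\le C_*\,n^{-\min\{1,4/d\}}\log^8n .
\end{align*}
For $d\le3$, $\log^8n$ can be replaced by $\log^4n$. The upper bounds are attained by \eqref{eq:erm} with networks of size polynomial in $n$. In the single-input case, the lower bound $c_*/n$ holds in both norms even if $a\equiv1$ is known.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Encode $u$ with a Lipschitz partition of unity on a quasi-uniform grid of spacing $n^{-2/\alpha}$. If $f$ is an input, encode it by piecewise linear interpolation on $[-S,S]$ with spacing $S/n$. Then $\Ein=O(n^{-2})$, and $d_1$, $d_2$ and $\Lambda$ are polynomial in $n$. Hence $\varepsilon_n=O(n^{-1}\log^4n)$.

The outputs are uniformly Lipschitz by Lemma \ref{lem:res}. So Theorem \ref{thm:main}(i), with the same grid for the output, gives the $L^2$ bound. For the maximum norm, use Theorem \ref{thm:main}(ii) and \eqref{eq:AJ} with $2^J\asymp n^{1/\max\{d,4\}}$.

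\emph{Lower bounds.} Take $f=0$, so that $\Phi_{\rm P}=Ku$ for every $m$. The resolvent is nonlocal, and in general one exact output carries information about $a$ throughout $D$. We construct inputs for which it does not.

Choose $N$ disjoint closed balls in $D$, with centers $\xi_j$ and radius $s=c_DN^{-1/d}\le1$. Fix a nonzero smooth function $\psi$ with compact support in the open unit ball. Put
\[
\psi_j(x)=s^4\psi\bigl((x-\xi_j)/s\bigr),\qquad u_j=c_0(1-\tau\Delta)(1-2\tau\Delta)\psi_j .
\]
The maximum norm of $u_j$ is $O(c_0)$, and its H\"older seminorm is $O(c_0s^{-\alpha})$. For a small $c_0>0$ independent of $n$, these inputs are therefore admissible whenever $N\le2n$.

For $\omega\in\{1,2\}^N$, choose a smooth $a_\omega$ with values in $[1,2]$ that equals $\omega_j$ on ball $j$. Its resolvent satisfies
\[
K_\omega u_j=c_0\bigl(1-(3-\omega_j)\tau\Delta\bigr)\psi_j .
\]
Indeed, the right-hand side is supported in ball $j$, and applying $1-\omega_j\tau\Delta$ to it gives $u_j$. So this output depends only on $\omega_j$, and its two possible values differ by $c_0\tau\Delta\psi_j$.

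Let $\gamma$ give mass $1/(2n)$ to each $u_j$ and the remaining mass to $0$. Draw $\omega$ uniformly. The test input is some $u_j$ that is absent from the sample with probability
\[
\frac N{2n}\Bigl(1-\frac1{2n}\Bigr)^n\ge\frac N{4n}.
\]
Conditionally on any such training and test inputs, the prediction is independent of $\omega_j$. By the triangle inequality, its mean squared error is then at least a quarter of the squared distance between the two possible outputs. Hence
\[
\mathcal M_r(n)\ge\frac{N}{16n}\,c_0^2\tau^2\|\Delta\psi_1\|_r^2 .
\]
The choice $N=1$ gives $c_*/n$ in both norms. The choice $N=2n$ gives $c_*n^{-4/d}$ for $r=\infty$, because $\|\Delta\psi_1\|_\infty=s^2\|\Delta\psi\|_\infty$.

Finally, let $a\equiv1$ in the single-input case. Let $u_1$ be a small fixed multiple of the first Dirichlet eigenfunction, so that $Ku_1=\lambda u_1$ with $0<\lambda<1$. Compare $f=0$ with $f(s)=-Ls$. Both steps send $0$ to $0$. The first sends $u_1$ to $\lambda u_1$. The second sends it to $\theta_mu_1$, where $\theta_0=1$ and $\theta_{i+1}=\lambda(1-\tau L\theta_i)$. By induction $\lambda(1-\tau L)\le\theta_i\le1$, so
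\[
|\theta_m-\lambda|\ge\lambda^2\tau L(1-\tau L).
\]
The preceding argument with $N=1$ applies to this pair.
\end{proof}

The bound $n^{-4/d}$ uses inputs whose H\"older norms grow with $n$. The bounds $c_*/n$ use two fixed smooth inputs.

\begin{remark}[Role of the constraint]\label{rem:constraint}
Logarithmic dependence on $d_1$ cannot hold for all minimizers over networks with unrestricted weights. Let $f=0$ and $N=\min\{d_1,n\}$. For $j\le N$, choose $u_j$ of maximum norm $R$ whose code is $R$ times the $j$th unit vector. Give each $u_j$ mass $1/(2n)$, and give the rest to $0$. A linear map can fit the sample exactly and send every unseen $u_j$ to a code that decodes to a function of norm $2R$. It remains a minimizer after clipping at a high level, and its error is at least $R^2N/(4n)$.
\end{remark}

\section{Parabolic Equations with Forcing Terms}\label{sec:forcing}

Consider $\partial_tu=a\Delta u+\varphi(x)$ with zero boundary values, where $\varphi\in C(\bar D)$ and $\|\varphi\|_\infty\le R$. Put $K'=(1-\frac\tau2a\Delta)^{-1}$. The implicit Euler and Crank--Nicolson steps are
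\[
\Phi_{\rm B}=K(u+\tau\varphi),\qquad \Phi_{\rm C}=2K'u-u+\tau K'\varphi .
\]
The second formula agrees with the usual one for $u\in C^2(\bar D)$ vanishing on $\partial D$.

The forcing may be fixed and unknown, or it may be an input. In the latter case we treat $(u,\varphi)$ as one state on two disjoint copies of $\bar D$, with $d_1$ grid points in total. Property (i) of Definition \ref{def:norm} then refers to both copies, and the proofs in Section \ref{sec:form} are unchanged. Take $\rho=2$ and $\Sigma=\emptyset$.

\begin{theorem}
Let Assumptions \ref{as:in} and \ref{as:enc} hold, and let $k\ge k_n$ and $p\ge n^{k_n}$. With $B=(3+2\tau)R$, the bounds of Theorem \ref{thm:general} hold for $\Phi_{\rm B}$ and $\Phi_{\rm C}$, and those of Proposition \ref{prop:sup} hold for $\Phi_{\rm B}$.
\end{theorem}

\begin{proof}
If $\varphi$ is an input, then $[\varphi]\le R$. If it is fixed, then $[\varphi]\le2R$, because $\G$ contains the constants in $[-1,1]$. So $[u+\tau\varphi]$, $[\Phi_{\rm B}]$ and $[\Phi_{\rm C}]$ are at most $B$, by Lemmas \ref{lem:calc}(a) and \ref{lem:res}. Lemma \ref{lem:approx} gives adequacy.
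\end{proof}

The corresponding rate in \cite{CKY} is $d_1^3n^{-2/3}\log n$.

\section{Conservation Laws}\label{sec:cons}

Consider $\partial_tu+\partial_{x_1}f(u)=\nu\Delta u$ with zero boundary values and $\nu>0$. The flux $f$ may be fixed or may be an input. Let $K_0=(1-\nu\tau\Delta)^{-1}$, and let $K_1g\in H_0^1(D)$ be the weak solution of $v-\nu\tau\Delta v=-\tau\partial_{x_1}g$. The Picard step is $\Phi(z)=u^{(m)}$, where
\[
u^{(0)}=u,\qquad u^{(i+1)}=K_0u+K_1f(u^{(i)}).
\]
We have $\|K_0\|\le1$. The operator $K_1$ is bounded on $C(\bar D)$ by the global boundedness and H\"older estimates for weak solutions \cite[Theorems 8.16 and 8.29]{GT}. Fix $M\ge\|K_1\|$.

\begin{theorem}
Let Assumptions \ref{as:in} and \ref{as:enc} hold. Make either of the following choices, with $\Sigma$ used only in the multi-input case.
\begin{enumerate}
\item[(i)] If $ML<1$, take $\rho=2/(1+ML)$, $B=(R+\rho MF)/(1-\rho ML)$ and $\Sigma=\{B\}$. These do not depend on $m$.
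\item[(ii)] For arbitrary $\tau,\nu>0$, take $\rho=2$, $B=S_m$ and $\Sigma=\{S_0,\dots,S_{m-1}\}$, where $S_0=R$ and $S_{i+1}=R+2M(F+LS_i)$.
\end{enumerate}
If $k\ge k_n$ and $p\ge n^{k_n}$, then the bounds of Theorem \ref{thm:general} hold for $\Phi$.
\end{theorem}

\begin{proof}
If $[u^{(i)}]\le S$ for an available scale $S$, then $[u^{(i+1)}]\le R+\rho M(F+LS)$ by Lemma \ref{lem:calc}(a,c). Induction gives $[\Phi]\le B$ in both cases. Lemma \ref{lem:approx} gives adequacy.
\end{proof}

The rate in \cite{CKY} is $d_1^{5/2}n^{-1/2}\log n$ for a fixed flux, under a lower bound on $\nu$ and with a factor exponential in $m$. That paper takes a compact set of inputs in $H^1_0(D)$. Assumption \ref{as:in} includes this case when $d=1$, and for $d\ge2$ the two conditions are not comparable. We do not estimate the $H^1$ error.

\section{Global Error Accumulation}\label{sec:global}

When the learned step is applied repeatedly, its inputs no longer follow the training law. The constraint in \eqref{eq:net} controls this effect, because it makes the network stable.

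Consider the single-input step \eqref{eq:picard} with $\tau L\le1/4$. Let $u^0$ have a compactly supported law $\gamma_0$ on $C(\bar D)$, and put $u^{l+1}=\Phi_{\rm P}(u^l)$ and $T=N\tau$. Choose $R$ so that $\|u^l\|_\infty\le R$ for $l<N$. Let the training law $\gamma$ be the average of the laws of $u^0,\dots,u^{N-1}$. Use the same grid encoder for input and output. Take $\rho=2$, radii $S$ as in \eqref{eq:S}, and $(k,p)$ as in Lemma \ref{lem:approx} or Proposition \ref{prop:width}.

\begin{proposition}
With $\lambda=2F/R+4L$, the $N$-fold composition of $\GNN$ satisfies
\[
\Ex\|D_\Y\GNN^N(E_1u^0)-u^N\|_2^2\le CS^2N^3e^{2\lambda T}\varepsilon_n+2\,\Ex\|u^N-\Pi_1u^N\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $r$ be the largest $L^2(\gamma)$ error among the $d_1$ output coordinates. Propositions \ref{prop:scalar} and \ref{prop:picard} and a union bound give
\[
\Ex r^2\le CS^2\bigl(\varepsilon_n+n^{-1}\log(2d_1)\bigr)\le CS^2\varepsilon_n .
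\]
Now fix the sample. For a vector $V$ that depends on $u^0$, put $\|V\|_*=\max_j\|V_j\|_{L^2(\gamma_0)}$. Minkowski's inequality and induction over the layers of \eqref{eq:net} give
\[
\|\GNN(V)-\GNN(V')\|_*\le(S/R)\|V-V'\|_*,\qquad
\frac SR=\frac{1+2\tau F/R}{1-2\tau L}\le e^{\lambda\tau}.
\]
For $l<N$, the law of $u^l$ is dominated by $N\gamma$. Hence $t_l=\|\GNN^l(E_1u^0)-E_1u^l\|_*$ satisfies $t_0=0$ and $t_{l+1}\le e^{\lambda\tau}t_l+\sqrt N\,r$. It follows that $t_N\le N^{3/2}e^{\lambda T}r$. Decode as in the proof of Theorem \ref{thm:general} and average over the sample.
\end{proof}

\section{Future Work and Conclusion}\label{sec:end}

A time step that is stable in the maximum norm, in the sense of Definition \ref{def:norm}, can be learned with squared $L^2$ error close to $1/n$ and with at most logarithmic dependence on the grid. For the implicit Euler step of \eqref{eq:rd}, smoothing extends this rate to the maximum norm exactly when $d\le4$.

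Several questions remain. Our upper and lower bounds differ by powers of $\log n$, and we have not optimized their dependence on $\tau$. We proved polynomial network size for the Picard step of \eqref{eq:rd}. For the other schemes we used the general width $n^{O(\log n)}$. As in \cite{CKY}, the results concern global minimizers and do not address the cost of finding them. Finally, the constants in Section \ref{sec:cons} blow up as $\nu\to0$, so inviscid conservation laws need a different argument.

\end{document}
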